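\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\wid}{\mathrm{wid}}

\begin{document}

\title{Honest calibration bands for fitted binary regressions\\ without isotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The calibration curve of a given predictor admits no shrinking confidence band unless it is assumed to be isotonic, smooth or otherwise regular. We show that no such assumption is needed for logistic and probit regressions that have been fitted to data. If $d\ge3$ of the covariates have a bounded density, the sampling error of the fit forces its calibration curve to be smooth, to a degree that can be computed from the data, whatever the true regression function is. This yields simultaneous bands with finite sample coverage for the exact calibration curve of the unmodified fit, even without a validation sample. With $n$ observations each for fitting and validation, the minimax width has the exact order $\min\{1,n^{1/4}(\log n/n)^{(d-2)/(2d-2)}\}$, and our bands attain it. Hence uniformly shrinking honest bands exist if and only if $d\ge4$. If $d$ grows at least logarithmically, the minimax width is $(nd)^{-1/4}$ up to logarithms, which for large $d$ is smaller than the cube root rate available under isotonicity. The main tool is a finite sample bound for the density of the fitted direction in a misspecified regression.
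\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Y\in\{0,1\}$ be an outcome with covariates $Z\in\real^d$ and $W\in\real^{d_o}$. The vector $Z$ is continuously distributed, while $W$ is arbitrary and typically contains an intercept. A logistic or probit regression with inverse link $G$ is fitted to $m$ independent copies of $(Z,W,Y)$, and it issues the prediction $G(\hat\beta^\top Z+\hat\gamma^\top W)$ for a new case. Its calibration curve is
\begin{equation}
\label{eq:curve}
p(x)=\Prob\{Y=1\mid G(\hat\beta^\top Z+\hat\gamma^\top W)=x,\ \text{training sample}\}.
\end{equation}
The model may be wrong in any way: the regression function $\Prob(Y=1\mid Z,W)$ is only required to be measurable.

Goodness-of-fit tests such as that of \citet{HL1980} can reveal that $p$ differs from the identity, but they cannot establish that it is close to the identity. For this purpose \citet{DDHPZ2023} introduced calibration bands, that is, data-dependent functions $L$ and $U$ with
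\begin{equation}
\label{eq:coverage}
\Prob\{L(x)\le p(x)\le U(x)\ \text{for all}\ x\}\ge1-\alpha .
\end{equation}
A band is called honest on a class of distributions if \eqref{eq:coverage} holds throughout the class. Their band is honest if $p$ is isotonic and the predictions are evaluated on a separate validation sample. Isotonicity can fail, and they reject it for one of the three regressions in their application.

Some assumption on $p$ appears to be unavoidable. For a given predictor with a continuous distribution, a curve that oscillates rapidly around the diagonal cannot be told from the diagonal, even if the distribution of the covariates is known. Hardness results of this kind are proved by \citet{Barber2020}, \citet{Gupta2020}, \citet[Proposition~5.1]{Lee2023} and \citet[Theorem~12.5]{ABB2024}.

We show that the situation is different for a fitted regression. The curve \eqref{eq:curve} averages the regression function over a family of parallel hyperplanes. A bounded function can have erratic averages over one such family, but not over most families, and the sampling error of $\hat\beta$ selects the family at random. Turning this into a confidence statement requires more than a result about almost all directions. The direction of $\hat\beta$ is driven by the same unknown regression function, and it converges to a limit that may be exceptional. One needs a bound on its distribution that holds for arbitrary Borel sets, in finite samples and with computable constants. Theorem~\ref{thm:density} provides such a bound.

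From it we construct a band that satisfies \eqref{eq:coverage} without any assumption on the distribution of $Y$ given the covariates. The only distributional assumption is an upper bound for the density of $Z$ given $W$. The predictions are not rounded, binned or perturbed. The band can be computed from a validation sample or from the training sample itself, which is how the Hosmer--Lemeshow test is commonly used.

We also determine how narrow such a band can be. For fixed $d\ge2$ and a validation sample of size $n\ge m$, the minimax width has the exact order
\begin{equation}
\label{eq:rate}
r_{m,n}=\min\Bigl\{1,\ m^{1/4}\Bigl(\frac{\log n}{n}\Bigr)^{(d-2)/(2d-2)}\Bigr\},
\end{equation}
and our band attains it. For $m=n$ this tends to zero if and only if there are at least four continuous covariates. Further covariates make the assessment easier. If $d$ lies between $2\log n$ and a small multiple of $m=n$, the minimax width is $(nd)^{-1/4}$ up to logarithms. It is thus nearly parametric when $d$ is proportional to $n$.

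Existing approaches avoid the hardness results in one of three ways. First, they restrict $p$ to a parametric family \citep{Nattino2014}, to isotonic functions \citep{Yang2019,DDHPZ2023}, to a H\"older class \citep{Lee2023} or to functions of bounded variation \citep{Ciosek2026}. Second, they replace $p$ with a weaker measure of miscalibration \citep{Blasiok2023,Rossellini2025,Chatterjee2026}. Third, they change the predictor by binning it \citep{Gupta2020} or by adding noise to its output \citep{Ciosek2026}. Asymptotic formulas for the calibration of a fitted logistic regression are available for Gaussian covariates and a single-index truth \citep{Bai2021}. We know of no earlier band for \eqref{eq:curve} that leaves the regression function unrestricted.

Our proofs build on two classical ideas. The regularity of typical projections goes back to \citet{Marstrand1954}, and the Fourier argument for it appears in \citet{Falconer1980}, \citet{Oberlin1982} and \citet{Peres2000}. Computing the density of an estimator from that of its score is the Kac--Rice method \citep{Skovgaard1990,Azais2009}, which \citet{Maillard2020} apply to generalized linear models with Gaussian covariates.

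\section{Construction of the confidence bands}
\label{sec:construction}

Let $\ell(y,s)$ be a loss that is strictly convex and differentiable in $s$, and whose derivative $\ell'(y,s)$ is Lipschitz continuous in $s$ with constant $\kappa$. The negative log-likelihoods of the logistic and the probit model qualify with $\kappa=1/4$ and $\kappa=1$. Given the training sample $(Z_i,W_i,Y_i)_{i=1}^m$ and a fixed number $\lambda\ge0$, the fit $(\hat\beta,\hat\gamma)$ minimizes
\[
Q(\beta,\gamma)=\sum_{i=1}^m\ell(Y_i,\beta^\top Z_i+\gamma^\top W_i)+\frac{\lambda}{2}|\beta|^2 ,
\]
where $|\cdot|$ is the Euclidean norm. Let $\hat\psi\in\real^m$ have the components $\hat\psi_i=\ell'(Y_i,\hat\beta^\top Z_i+\hat\gamma^\top W_i)$. We call the fit regular if $Q$ has a unique minimizer, $\hat\beta\ne0$ and $\hat\psi\ne0$. For a fit that is not regular we report $L=0$ and $U=1$.

\begin{assumption}
\label{ass:density}
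Given $W$, the vector $Z$ has a Lebesgue density that is bounded by $Dh(|z|)$, where $h\colon[0,\infty)\to[0,1]$ is non-increasing and $2\int_0^\infty h(u)\,du\le R$. The numbers $D$ and $R$ are known.
\end{assumption}

This covers bounded densities on a bounded set, as well as Gaussian densities. It does not involve $Y$.

Let $\mathbf Z$ and $\mathbf W$ be the matrices with rows $Z_i^\top$ and $W_i^\top$. Let $\tilde{\mathbf Z}$ be the matrix of residuals from a least squares regression of the columns of $\mathbf Z$ on $\mathbf W$, and put $\Lambda=\kappa\|\tilde{\mathbf Z}\|^2+\lambda$, with the operator norm. For a regular fit define the direction $\hat v=\hat\beta/|\hat\beta|$ and the statistics
\begin{equation}
\label{eq:A}
\hat K=\frac{\eu^{1/2}\Lambda|\hat\beta|}{|\hat\psi|},\qquad
\hat\rho=\frac{m\max_i\hat\psi_i^2}{|\hat\psi|^2},\qquad
\hat A=2DR\,\hat\rho\,\hat K^{d-1}.
\end{equation}
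The first result says that $\hat A$ acts as an upper bound for the density of $\hat v$ with respect to the surface measure $\sigma$ on the unit sphere $\Sph$.

\begin{theorem}
\label{thm:density}
Suppose that $d\ge2$ and that Assumption~\ref{ass:density} holds. For every $m$ and every Borel function $\Phi\colon\Sph\to[0,\infty]$,
\[
\Ex\Bigl\{\one(\text{the fit is regular})\,\frac{\Phi(\hat v)}{\hat A}\Bigr\}\le\int\Phi\,d\sigma .
\]
\end{theorem}

For logistic regression, $|\hat\psi_i|\le1$ and $|\hat\psi|^2/m$ is the Brier score on the training sample. If this score stays away from zero while $|\hat\beta|$ and $\Lambda/m$ stay bounded, then $\hat\rho=\mathcal O(1)$ and $\hat K=\mathcal O(m^{1/2})$. The resulting order $m^{(d-1)/2}$ of $\hat A$ cannot be improved, because $\hat v$ typically concentrates on a cap with radius of order $m^{-1/2}$.

Next consider the normalized score $T=(\hat\beta^\top Z+\hat\gamma^\top W)/|\hat\beta|$ of a new case, and for $y=0,1$ let
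\[
\mu_y(\cdot)=\Prob(T\in\cdot,\ Y=y\mid\text{training sample}).
\]
We smooth these measures with the kernel of de la Vall\'ee Poussin,
\[
k(u)=\frac{\cos u-\cos 2u}{\pi u^2},\qquad k_\Omega(u)=\Omega k(\Omega u).
\]
The Fourier transform of $k_\Omega$ takes values in $[0,1]$ and equals one on $[-\Omega,\Omega]$. For the rest of this section let $d\ge3$, fix a number $q\in[2,(d+1)/2]$, and put
\[
\hat B=\frac{2D\hat A}{\alpha}\Bigl(\frac{4\pi^2\eu}{q}\Bigr)^{d/2}.
\]

\begin{proposition}
\label{prop:smooth}
Under Assumption~\ref{ass:density}, the measures $\mu_0$ and $\mu_1$ of a regular fit almost surely have bounded continuous densities $f_0$ and $f_1$. Outside an event of probability at most $\alpha/2$, a regular fit satisfies
\[
\|f_y-k_\Omega*f_y\|_\infty\le\pi^{-1}\hat B^{1/q}\,\Omega^{1-d/q}
\qquad\text{for $y=0,1$ and all $\Omega>0$.}
\]
\end{proposition}

With $f=f_0+f_1$ and $t_x=G^{-1}(x)/|\hat\beta|$, the calibration curve therefore has the continuous version $p(x)=f_1(t_x)/f(t_x)$ on $\{x\in(0,1)\colon f(t_x)>0\}$. Requirement \eqref{eq:coverage} refers to this version and this set.

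The measures $\mu_y$ are estimated from $n$ observations. In external validation these are an independent sample from the same distribution, and we set $V=1$. In internal validation they are the training sample, so that $n=m$, and we set $V=d+d_o+1$. In both cases let $\hat\mu_y(S)$ be the fraction of the $n$ observations with outcome $y$ and normalized score in $S$. Define
\begin{equation}
\label{eq:tuning}
\epsilon=2\Bigl\{\frac{2V\log(2n+1)+\log(32/\alpha)}{n}\Bigr\}^{1/2},\qquad
\Omega=(\hat B\epsilon^{-q})^{1/(d-q/2)},\qquad
\eta=\epsilon\,\Omega^{1/2}.
\end{equation}
Our estimator of $f_y$ is $\hat f_y=k_\Omega*\hat\mu_y$, and its margin of error is
\[
\Delta_y(t)=\frac{\eta}{\pi}+\Omega\int_0^\infty|k'(s)|\Bigl\{2\epsilon\,\hat\mu_y\bigl([t-s/\Omega,\,t+s/\Omega]\bigr)^{1/2}+\epsilon^2\Bigr\}\,ds .
\]

\begin{theorem}
\label{thm:coverage}
Let $\underline f_y=(\hat f_y-\Delta_y)^+$ and $\overline f_y=(\hat f_y+\Delta_y)^+$. With the convention $0/0=0$, let
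\begin{equation}
\label{eq:band}
L(x)=\frac{\underline f_1(t_x)}{\underline f_1(t_x)+\overline f_0(t_x)},\qquad
U(x)=1-\frac{\underline f_0(t_x)}{\underline f_0(t_x)+\overline f_1(t_x)} .
\end{equation}
If $d\ge3$ and Assumption~\ref{ass:density} holds, then $(L,U)$ satisfies \eqref{eq:coverage}. This is true for all sample sizes, for every regression function, and for both internal and external validation.
\end{theorem}

The results in Section~\ref{sec:theory} suggest the choice $q=\max(2,d/\log n)$. The constants in Assumption~\ref{ass:density} enter $\eta$ only through the factor $(D^2R)^{1/(2d-q)}$. If they are unknown, one may use $D=R=\log n$. The band is then valid for all sufficiently large $n$ whenever the assumption holds with some constants.

\section{Relation to \citet{DDHPZ2023}}
\label{sec:relation}

Both constructions start from simultaneous confidence bounds for averages over all intervals of predictions. \citet{DDHPZ2023} pass from averages to values of $p$ by isotonicity. We use Proposition~\ref{prop:smooth} for this step, so the regularity of $p$ is itself a confidence statement, which is charged $\alpha/2$.

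The two guarantees complement each other. Theirs applies to any predictor with an isotonic curve, and it holds conditionally on the training sample. Ours applies to any regression function, but only to the fits of Section~\ref{sec:construction}, and the probability in \eqref{eq:coverage} includes the training sample. This last feature is essential, because conditioning on the training sample leads back to a given predictor and to the hardness results for it.

The band \eqref{eq:band} makes their inverted goodness-of-fit test available without isotonicity. For a set $\mathcal X$ of predictions and a tolerance $\delta>0$, the hypothesis $\sup_{x\in\mathcal X}|p(x)-x|>\delta$ is rejected at level $\alpha$ if $x-\delta\le L(x)$ and $U(x)\le x+\delta$ on $\mathcal X$. They also derive a lower confidence bound for the non-isotonicity $\sup_{x\le x'}\{p(x)-p(x')\}$. Theorem~\ref{thm:coverage} supplies the upper confidence bound $\sup_{x\le x'}\{U(x)-L(x')\}$, with both suprema taken over $\mathcal X$. Approximate isotonicity can thus be confirmed from the data.

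\section{Theoretical properties of the confidence bands}
\label{sec:theory}

The width of the band is governed by the observable number $\eta$ in \eqref{eq:tuning}.

\begin{theorem}
\label{thm:width}
Suppose that $d\ge3$, $n\ge8$ and that Assumption~\ref{ass:density} holds. Outside an event of probability at most $\alpha$, a regular fit satisfies
\[
U(x)-L(x)\le C\,\frac{(1+\|f\|_\infty)^{1/2}\eta+\eta^2}{f(t_x)}
\qquad\text{whenever } f(t_x)>0,
\]
with a universal constant $C$. If $\hat K\le C_om^{1/2}$ and $D^2R\hat\rho\le C_o^d$, then the following bounds hold with a constant $C'$ depending only on $\alpha$ and $C_o$.

\noindent
(i) For $q=2$,
\[
\eta\le C'm^{1/4}(V\log n/n)^{(d-2)/(2d-2)} .
\]
(ii) For $2\log n\le d\le m\le n$ and $q=d/\log n$,
\[
\eta\le C'(m/d)^{1/4}(V/n)^{1/2}(\log n)^{3/4} .
\]
\end{theorem}

To show that these rates are optimal, we consider a setting that is favourable to any competitor. Let $Z$ be uniformly distributed on $\mathcal Z=[-1/2,1/2]^d$, let $W=1$, and fit a logistic regression with $\lambda=0$. Then Assumption~\ref{ass:density} holds with $D=1$ and $R=d^{1/2}$. Let $\mathcal P_d$ consist of all such distributions whose regression function $g\colon\mathcal Z\to[0,1]$ satisfies
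\begin{equation}
\label{eq:class}
\int_{\mathcal Z}\{g(z)-G(z_1)\}\,dz=0,\qquad \int_{\mathcal Z}z\{g(z)-G(z_1)\}\,dz=0 .
\end{equation}
Thus both the covariate distribution and the best logistic approximation $G(z_1)$ are known. We only look at the central predictions $I=G([-1/4,1/4])$ and write
\[
\wid(L,U)=\operatorname*{ess\,sup}_{x\in I}\{U(x)-L(x)\}.
\]
A competing band may use the training sample and an external validation sample of size $n$ in any way, including all covariates. To count as honest, it only has to cover $p$ almost everywhere on $I$ with probability at least $1-\alpha$.

\begin{theorem}
\label{thm:fixed}
Let $d\ge2$ and $\zeta\in(0,1)$. There are constants $c,C,m_o>0$, depending only on $d$, $\alpha$ and $\zeta$, such that the following holds for $m_o\le m\le n$, with $r_{m,n}$ as in \eqref{eq:rate}.

\noindent
(i) If $d\ge3$, the band \eqref{eq:band} with $q=2$ and either kind of validation satisfies
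\[
\inf_{P\in\mathcal P_d}\Prob_P\{\wid(L,U)\le Cr_{m,n}\}\ge1-\alpha-\zeta .
\]
(ii) Every band $(\check L,\check U)$ that is honest on $\mathcal P_d$ satisfies
\[
\sup_{P\in\mathcal P_d}\Prob_P\{\wid(\check L,\check U)\ge cr_{m,n}\}\ge1-\alpha-\zeta .
\]
\end{theorem}

For $d=2$ we have $r_{m,n}=1$, so no amount of validation data gives a uniformly shrinking band. For $d=3$ such a band exists if and only if $m=o(n/\log n)$. For $d\ge4$ the training sample alone suffices, and it gives the width
\[
n^{-(d-3)/(4d-4)}(\log n)^{(d-2)/(2d-2)} .
\]
A validation sample of the same size does not improve this order. For fixed $n$, the rate deteriorates as $m$ grows, because a more precise fit has less sampling error to smooth its curve.

The least favourable regression functions in part~(ii) resemble Kakeya sets. They contain one thin slab for every direction that the fit might take, and the slabs are translated at random so that they do not pile up. Whichever direction is fitted, one slab is parallel to its level sets. This slab produces a spike in $p$ at a location that the data do not reveal.

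\begin{theorem}
\label{thm:growing}
For $\zeta\in(0,1)$ there are constants $c,C>0$, depending only on $\alpha$ and $\zeta$, such that the following holds for $2\le d\le cm$ and $m\le n$.

\noindent
(i) If $d\ge2\log n$, the band \eqref{eq:band} with $q=d/\log n$ and external validation satisfies
\[
\inf_{P\in\mathcal P_d}\Prob_P\bigl\{\wid(L,U)\le C(m/d)^{1/4}n^{-1/2}(\log n)^{3/4}\bigr\}\ge1-\alpha-\zeta .
\]
(ii) Let $P_o$ be the correctly specified distribution with $g(z)=G(z_1)$. Every band $(\check L,\check U)$ that is honest on $\mathcal P_d$ satisfies
\[
\Prob_{P_o}\bigl\{\wid(\check L,\check U)\ge c(m/d)^{1/4}n^{-1/2}\bigr\}\ge1-2\alpha-\zeta .
\]
\end{theorem}

For a Lipschitz continuous isotonic curve, the band of \citet{DDHPZ2023} has width $\mathcal O\{(\log n/n)^{1/3}\}$, which is the optimal order for isotonic bands in the white noise model \citep{Duembgen2003}. For $m=n$, the width in Theorem~\ref{thm:growing}(i) is of smaller order once $d$ grows faster than $n^{1/3}(\log n)^{5/3}$.

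These results concern orders of magnitude. The constants in \eqref{eq:tuning} are conservative, and we have not studied the band numerically. For small $d$ it will require very large samples. The results do not cover non-convex fitting procedures or a data-driven choice of $\lambda$.

\appendix

\section{Proofs and technical lemmas}

We use three published inequalities.

\begin{lemma}[\citealp{Bobkov2014}]
\label{lem:BC}
If independent random vectors in $\real^j$ have densities bounded by $M_1,\dots,M_m$, then their sum has a density bounded by $\eu^{j/2}(\sum_iM_i^{-2/j})^{-j/2}$.
\end{lemma}

\begin{lemma}[\citealp{Beckner1975}]
\label{lem:Beckner}
Let $q\ge2$ and $q'=q/(q-1)$. If $\nu\in L^1(\real^d)\cap L^{q'}(\real^d)$ and $\varphi(\xi)=\int\eu^{\mathrm i\xi^\top z}\nu(z)\,dz$, then
\[
\int|\varphi(\xi)|^q\,d\xi\le(2\pi)^d\bigl\{(q')^{q-1}/q\bigr\}^{d/2}\Bigl(\int|\nu|^{q'}\Bigr)^{q-1}.
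\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem~5.1]{Boucheron2005}}]
\label{lem:VC}
Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Let $\mathcal S$ be a class of sets that picks out at most $N$ subsets of any $2n$ points, and put $\epsilon=2\{\log(4N/\delta)/n\}^{1/2}$. With probability at least $1-2\delta$, all $S\in\mathcal S$ satisfy
\[
P(S)-P_n(S)\le\epsilon P(S)^{1/2},\qquad P_n(S)-P(S)\le\epsilon P_n(S)^{1/2},
\]
and hence $|P(S)^{1/2}-P_n(S)^{1/2}|\le\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Put $j=d-1$, and let $\mathrm{vol}(\delta)$ be the volume of a ball of radius $\delta$ in $\real^j$. For a fixed $v\in\Sph$ write $Z_i=U_iv+Z_i^\perp$ with $U_i=v^\top Z_i$. Consider the restricted problem of minimizing $Q(sv,\gamma)$ over $s\in\real$ and $\gamma$. If it has a unique solution $(s_v,\gamma_v)$, put
\[
\theta_v=(s_vv,\gamma_v),\qquad \psi_i(v)=\ell'(Y_i,s_vU_i+\gamma_v^\top W_i).
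\]
Otherwise put $\psi(v)=0$. As $Q$ is convex in the parameters and continuous in the data, $\psi(v)$ is jointly measurable in $v$ and the data. It depends on the data only through $\mathcal D_v=(U_i,W_i,Y_i)_{i=1}^m$. Define
\[
F(v)=\sum_{i=1}^m\psi_i(v)Z_i^\perp,\qquad
\Gamma(\psi)=\frac{|\psi|^{j+2}}{m\max_i\psi_i^2},\qquad\Gamma(0)=0 .
\]
We show that $F(v)$ is rarely small at a fixed $v$, and that it is always small near $\hat v$.

\emph{Step 1: a fixed direction.} Given $W=w$, the pair $(Z,Y)$ has a density $\nu_{y,w}(z)\le Dh(|z|)$ with respect to the product of Lebesgue and counting measure. Let $\bar\nu_{y,w}(u)$ be its integral over the hyperplane $\{z\colon v^\top z=u\}$. Given $\mathcal D_v$, the vectors $Z_i^\perp$ are independent, and their densities on $v^\perp$ are bounded by
\[
M_i=Dh(|U_i|)/\bar\nu_{Y_i,W_i}(U_i).
\]
Since $\bar\nu_{y,w}$ is the conditional density of $(U_i,Y_i)$,
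\[
\Ex M_i\le\sum_{y=0}^1\int Dh(|u|)\,du\le2DR .
\]
Suppose that $\psi=\psi(v)\ne0$, and apply Lemma~\ref{lem:BC} to the nonzero terms of $F(v)$. Together with Jensen's inequality for the weights $\psi_i^2/|\psi|^2$, it bounds the conditional density of $F(v)$ by
\[
\eu^{j/2}\Bigl(\sum_i\psi_i^2M_i^{-2/j}\Bigr)^{-j/2}
\le\frac{\eu^{j/2}}{|\psi|^{j}}\sum_i\frac{\psi_i^2}{|\psi|^2}M_i
\le\frac{\eu^{j/2}}{\Gamma(\psi)}\cdot\frac1m\sum_iM_i .
\]
Consequently, for every $\delta>0$,
\begin{equation}
\label{eq:smallball}
\Ex\bigl[\Gamma\{\psi(v)\}\one\{|F(v)|\le\delta\}\bigr]\le2DR\,\eu^{j/2}\,\mathrm{vol}(\delta).
\end{equation}

\emph{Step 2: directions near $\hat v$.} Suppose that the fit $\hat\theta=(\hat\beta,\hat\gamma)$ is regular. The criterion $Q$ is a strictly convex function of $(\mathbf Z\beta+\mathbf W\gamma,\lambda^{1/2}\beta)$. Uniqueness of its minimizer forces this linear map to be injective. Hence $Q$ is strictly convex with bounded level sets, and $\theta_v$ exists for every $v$.

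Write $\tilde{\mathbf Z}=\mathbf Z-\mathbf W\mathbf C$. Let $(\beta,\gamma)$ be any point whose vector $\psi$ of loss derivatives satisfies $\mathbf W^\top\psi=0$. The Lipschitz continuity of $\ell'$ gives
\begin{equation}
\label{eq:descent}
Q(\beta+u,\gamma-\mathbf Cu)\le Q(\beta,\gamma)+u^\top(\mathbf Z^\top\psi+\lambda\beta)+\Lambda|u|^2/2,\qquad u\in\real^d .
\end{equation}
At $\hat\theta$ the linear term vanishes, so $\Lambda>0$ by uniqueness. The choice $u=|\hat\beta|(v-\hat v)$ yields
\begin{equation}
\label{eq:gap}
Q(\theta_v)\le Q(\hat\theta)+\Lambda|\hat\beta|^2|v-\hat v|^2/2 .
\end{equation}
At $\theta_v$, the first order conditions state that $\mathbf W^\top\psi(v)=0$ and that $\mathbf Z^\top\psi(v)+\lambda s_vv$ is orthogonal to $v$. The latter vector therefore equals its projection onto $v^\perp$, which is $F(v)$. Now \eqref{eq:descent} with $u=-F(v)/\Lambda$ gives $Q(\hat\theta)\le Q(\theta_v)-|F(v)|^2/(2\Lambda)$. In combination with \eqref{eq:gap},
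\begin{equation}
\label{eq:lipschitz}
|F(v)|\le\Lambda|\hat\beta|\,|v-\hat v| .
\end{equation}
Moreover, \eqref{eq:gap} implies that $\theta_v\to\hat\theta$, and hence $\psi(v)\to\hat\psi$, as $v\to\hat v$.

\emph{Step 3: conclusion.} Let $O\subset\Sph$ be open. By \eqref{eq:lipschitz}, $|F|\le\delta$ on the cap of radius $\delta/(\Lambda|\hat\beta|)$ around $\hat v$. Thus, if the fit is regular and $\hat v\in O$,
\[
\liminf_{\delta\downarrow0}\frac{1}{\mathrm{vol}(\delta)}\int_O\Gamma\{\psi(v)\}\one\{|F(v)|\le\delta\}\,d\sigma(v)
\ge\frac{\Gamma(\hat\psi)}{(\Lambda|\hat\beta|)^j}=\frac{2DR\,\eu^{j/2}}{\hat A}.
\]
Fatou's lemma, Fubini's theorem and \eqref{eq:smallball} now prove the assertion for $\Phi=\one_O$. It extends to indicators of Borel sets by the outer regularity of $\sigma$, and then to all $\Phi$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
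Let $\varphi_{y,w}$ be the Fourier transform of the function $\nu_{y,w}$ from the previous proof, and put $\chi_y(\xi)=\Ex|\varphi_{y,W}(\xi)|$. We have $(q')^{q-1}\le\eu$. Since $0\le\nu_{y,w}\le D$, $(q'-1)(q-1)=1$ and $\int\nu_{y,w}\le1$, we also have $(\int\nu_{y,w}^{q'})^{q-1}\le D\int\nu_{y,w}$. Define the non-random function
\[
J(v)=\sum_{y=0}^1\int_0^\infty\chi_y(\omega v)^q\,\omega^{d-1}\,d\omega .
\]
Polar coordinates, Jensen's inequality and Lemma~\ref{lem:Beckner} give
\[
\int J\,d\sigma=\sum_{y=0}^1\int\chi_y(\xi)^q\,d\xi\le D(4\pi^2\eu/q)^{d/2}.
\]
By Theorem~\ref{thm:density}, $J(\hat v)$ is almost surely finite for a regular fit. By Markov's inequality, the probability of a regular fit with $J(\hat v)>\hat B$ is at most $\alpha/2$.

Conditioning on the covariate $W$ of the new case shows that the Fourier transform of $\mu_y$ at $\omega\in\real$ has modulus at most $\chi_y(|\omega|\hat v)$. Since $(d-1)/(q-1)\ge2$, H\"older's inequality yields
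\[
\int_\Omega^\infty\chi_y(\omega\hat v)\,d\omega
\le J(\hat v)^{1/q}\Bigl(\int_\Omega^\infty\omega^{-(d-1)/(q-1)}\,d\omega\Bigr)^{(q-1)/q}
\le J(\hat v)^{1/q}\,\Omega^{1-d/q}.
\]
So the Fourier transform of $\mu_y$ is integrable, and $\mu_y$ has a bounded continuous density. By Fourier inversion, $\|f_y-k_\Omega*f_y\|_\infty$ is at most $\pi^{-1}$ times the left side of the last display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
We apply Lemma~\ref{lem:VC} with $\delta=\alpha/4$ and $N=2(2n+1)^{2V}$. For external validation we condition on the training sample and use the sets $\{Y=y,\ T\in S\}$ with closed intervals $S$. For internal validation we use all sets on which $Y=y$ and $(Z,W)$ lies in an intersection of two closed half-spaces. This class does not depend on the data, and the bound $N$ follows from Sauer's lemma. In both cases, outside an event of probability $\alpha/2$,
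\begin{equation}
\label{eq:intervals}
|\hat\mu_y(S)^{1/2}-\mu_y(S)^{1/2}|\le\epsilon\qquad\text{for $y=0,1$ and all closed intervals $S$.}
\end{equation}
This implies $|\hat\mu_y(S)-\mu_y(S)|\le2\epsilon\hat\mu_y(S)^{1/2}+\epsilon^2$.

The kernel is even and $|k'(s)|\le C/(1+s^2)$, so $k(u)=-\int_0^\infty k'(s)\one(|u|\le s)\,ds$. Therefore
\[
\hat f_y(t)-k_\Omega*f_y(t)=-\Omega\int_0^\infty k'(s)\,(\hat\mu_y-\mu_y)\bigl([t-s/\Omega,\,t+s/\Omega]\bigr)\,ds .
\]
For the value of $\Omega$ in \eqref{eq:tuning}, the bound in Proposition~\ref{prop:smooth} equals $\eta/\pi$. Outside an event of probability $\alpha$, a regular fit thus satisfies $|\hat f_y-f_y|\le\Delta_y$, and so $\underline f_y\le f_y\le\overline f_y$, on $\real$. The claim follows because $f_1/(f_0+f_1)$ is non-decreasing in $f_1$ and non-increasing in $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We work outside the exceptional event of the previous proof. By \eqref{eq:intervals},
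\[
\hat\mu_y\bigl([t-s/\Omega,\,t+s/\Omega]\bigr)^{1/2}\le(2s\|f\|_\infty/\Omega)^{1/2}+\epsilon .
\]
As $\int_0^\infty(1+s^{1/2})|k'(s)|\,ds<\infty$, it follows that $\Delta_y\le\Delta=C\{(1+\|f\|_\infty)^{1/2}\eta+\eta^2\}$. Furthermore, $\underline f_y\ge f_y-2\Delta$ and $\overline f_y\le f_y+2\Delta$. If $f_1(t_x)>2\Delta$, then \eqref{eq:band} gives $L(x)\ge p(x)-2\Delta/f(t_x)$, and otherwise this inequality is trivial. Likewise $U(x)\le p(x)+2\Delta/f(t_x)$. This proves the first assertion.

From now on, $C\ge1$ denotes constants depending only on $\alpha$ and $C_o$. We have $1/n\le\epsilon^2\le CV\log n/n$. For $q=2$ the hypotheses give $\hat B\le(Cm^{1/2})^{d-1}$. Hence
\[
\eta^2=\epsilon^2(\hat B/\epsilon^2)^{1/(d-1)}\le Cm^{1/2}\epsilon^{2(d-2)/(d-1)},
\]
which is part~(i). In part~(ii) we have $2\le q\le d/2$ and $\hat B\le\{C(m/q)^{1/2}\}^d$. With $s=q/(d-q/2)\le2/\log n$,
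\[
\Omega\le\{C(m/q)^{1/2}\}^{1+s/2}\epsilon^{-s}.
\]
Both $(m/q)^{s/4}$ and $\epsilon^{-s}$ are at most $n^{s/2}\le\eu$. Thus $\Omega\le C(m\log n/d)^{1/2}$, and part~(ii) follows.
\end{proof}

The next lemma collects properties of the fit under $\mathcal P_d$. The argument is standard; see \citet{Chardon2024} for much sharper bounds on the estimation error. We write $z=(z_1,z_{-1})$ and $\hat\beta=(\hat\beta_1,\hat\beta_{-1})$, and we let $\theta_o=(1,0,\dots,0)\in\real^{d+1}$. The corresponding parts of a new covariate vector are denoted by $Z^{(1)}$ and $Z^{(-1)}$.

\begin{lemma}
\label{lem:fit}
For $\zeta\in(0,1)$ there are constants $c_o>0$ and $C_o\ge1$, depending only on $\zeta$, with $C_oc_o^{1/2}\le1/10$ and the following property. If $d\le c_om$, then the event
\[
\mathcal E=\bigl\{\text{the fit is regular},\ |\hat\theta-\theta_o|\le C_o(d/m)^{1/2},\ \hat K\le C_om^{1/2},\ \hat\rho\le C_o\bigr\}
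\]
has probability at least $1-\zeta/3$ under every $P\in\mathcal P_d$. On $\mathcal E$, the density of $T$ is at most $2$ everywhere and at least $3/4$ on $\{t_x\colon x\in I\}$.
\end{lemma}

\begin{proof}
Let $X=(Z,1)$. A unit vector $u$ satisfies $1/12\le\Ex(u^\top X)^2\le1$ and $\Ex(u^\top X)^4\le3\{\Ex(u^\top X)^2\}^2$. By the inequalities of Paley--Zygmund and Chebyshev, each set
\[
\{x\colon(u^\top x)^2\ge1/24,\ |\theta^\top x|\le10\},\qquad|u|=1,\quad|\theta|\le2,
\]
has probability at least $1/12-1/25>1/24$. These sets have Vapnik--Chervonenkis dimension $\mathcal O(d)$, so the expected uniform deviation of their empirical probabilities is $\mathcal O\{(d/m)^{1/2}\}$ \citep[Theorem~8.3.23]{Vershynin2018}. For small $c_o$, with probability at least $1-\zeta/9$, each of them contains at least $m/48$ observations. Then there is a universal $c>0$ such that, throughout $\{|\theta|\le2\}$, the smallest eigenvalue of the Hessian of $Q$ and the sum $\sum_i\ell'(Y_i,\theta^\top X_i)^2$ are both at least $cm$.

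By \eqref{eq:class}, $\nabla Q(\theta_o)$ is a sum of independent centred vectors, and $\Ex|\nabla Q(\theta_o)|^2\le2md$. Hence $|\nabla Q(\theta_o)|\le(18md/\zeta)^{1/2}$ with probability at least $1-\zeta/9$. For small $c_o$, convexity then yields a unique minimizer within distance $2|\nabla Q(\theta_o)|/(cm)<1$ of $\theta_o$. Finally, $\|\tilde{\mathbf Z}\|\le\|\mathbf Z\|\le C(\zeta)m^{1/2}$ with probability at least $1-\zeta/9$ \citep[Theorem~4.4.5]{Vershynin2018}. Together with $|\hat\psi_i|\le1$ and $|\hat\psi|^2\ge cm$, this bounds $\hat K$ and $\hat\rho$. Having fixed $C_o$, we decrease $c_o$ until $C_oc_o^{1/2}\le1/10$.

Given a fit in $\mathcal E$, the variable $\Xi=\hat\beta_{-1}^\top Z^{(-1)}+\hat\gamma$ has second moment at most $1/100$, and $0.9\le\hat\beta_1\le|\hat\beta|\le1.1$. The density of $T$ at $s/|\hat\beta|$ equals $(|\hat\beta|/\hat\beta_1)\Prob(|s-\Xi|\le\hat\beta_1/2)$. This is at most $2$, and for $|s|\le1/4$ it is at least $\Prob(|\Xi|\le1/5)\ge3/4$.
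\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fixed}(i) and~\ref{thm:growing}(i)]
On $\mathcal E$ we have $D^2R\hat\rho\le d^{1/2}C_o\le(2C_o)^d$. By Theorem~\ref{thm:width} and Lemma~\ref{lem:fit}, with probability at least $1-\alpha-\zeta$ the event $\mathcal E$ occurs and $\wid(L,U)\le C(\eta+\eta^2)$. The width never exceeds one, so it is then at most $C\min(1,\eta)$ after an increase of $C$. It remains to insert the bounds for $\eta$ from Theorem~\ref{thm:width}.
\end{proof}

\section{Proofs of the lower bounds}

Let $\mathcal E$ be the event of Lemma~\ref{lem:fit}, which is defined by the data alone. Put $\tau=2C_o(d/m)^{1/2}\le1/5$. On $\mathcal E$, the vector $\hat b=\hat\beta_{-1}/\hat\beta_1$ satisfies $|\hat b|\le\tau$. For a regression function $g$ and $b\in\real^{d-1}$ define
\[
\mathcal R_bg(t)=\Ex\{g(Z)\mid Z^{(1)}+b^\top Z^{(-1)}=t\}.
\]
On $\mathcal E$ we have, for almost all $t\in[-1/8,1/8]$,
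\begin{equation}
\label{eq:reparam}
G(\hat\beta_1t+\hat\gamma)\in I,\qquad p\{G(\hat\beta_1t+\hat\gamma)\}=\mathcal R_{\hat b}g(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
All constants depend only on $d$ and $\zeta$. We take $m_o$ so large that $d\le c_om$ and $d\tau\le1/100$. Let $\check R(t)$ be the midpoint of the band at $G(\hat\beta_1t+\hat\gamma)$, and let $\|\cdot\|_*$ be the essential supremum norm on $[-1/8,1/8]$. By \eqref{eq:reparam} and honesty, it suffices to find $P\in\mathcal P_d$, with regression function $g$, such that
\begin{equation}
\label{eq:goal}
\Prob_P\bigl(\mathcal E,\ \|\check R-\mathcal R_{\hat b}g\|_*<cr_{m,n}\bigr)\le2\zeta/3 .
\end{equation}

\emph{Step 1: directions and slabs.} Put
\[
N_1=\lceil(n/\log n)^{1/(d-1)}\rceil,\qquad N=N_1^{d-1},\qquad\delta=d\tau/N_1,\qquad M=\lfloor1/(40\delta)\rfloor .
\]
Then $N\le2^{d-1}n/\log n$ and $M\ge1/(80\delta)\ge N_1$. Partition $[-\tau,\tau]^{d-1}$ into congruent cubes $\mathcal C_1,\dots,\mathcal C_N$ with centres $b_1,\dots,b_N$. On $\mathcal E$ we have $\hat A\le Cm^{(d-1)/2}$, and the map $b\mapsto(1,b)/|(1,b)|$ has Lipschitz constant one. Theorem~\ref{thm:density} therefore implies
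\begin{equation}
\label{eq:cell}
\Prob_P(\mathcal E,\ \hat b\in\mathcal C_j)\le C_1/N\qquad\text{for all $j$ and all $P\in\mathcal P_d$.}
\end{equation}
For $l=1,\dots,M$ let $t_l=4\delta l\le1/10$, and define the slabs
\[
S_{jl}=\{z\in\mathcal Z\colon|z_1+b_j^\top z_{-1}-t_l|\le\delta\}.
\]
Each has volume $2\delta$, and for fixed $j$ they are disjoint. For $b\in\mathcal C_j$ we have $|(b-b_j)^\top z_{-1}|\le\delta/2$ on $\mathcal Z$. Hence
\[
S_l(b)=\{z\in\mathcal Z\colon|z_1+b^\top z_{-1}-t_l|\le\delta/2\}
\]
is a subset of $S_{jl}$ with volume $\delta$. The variable $Z^{(1)}+b^\top Z^{(-1)}$ has density one on $[-1/8,1/8]$. So the average of $\mathcal R_bg$ over $[t_l-\delta/2,t_l+\delta/2]$ equals the average of $g$ over $S_l(b)$.

\emph{Step 2: a random regression function.} Let $\Pi$ be the orthogonal projection of $L^2(\mathcal Z)$ onto the affine functions. It satisfies $\|\Pi u\|_\infty\le(1+3d)\|u\|_1$. For a measurable function $H$ on $\mathcal Z$ put
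\[
g_H(z)=G(z_1)+c_1(\tanh H-\Pi\tanh H)(z),\qquad c_1=1/\{8(2+3d)\}.
\]
Then $1/4\le g_H\le3/4$, and $g_H$ satisfies \eqref{eq:class}.

Draw positions $l_1,\dots,l_N$ from $\{1,\dots,M\}$ and signs $s_1,\dots,s_N$ from $\{-1,1\}$, all independently and uniformly. With a constant $c_*\in(0,1]$ to be chosen in Step~4, define
\[
H=a\sum_{j=1}^Ns_j\one_{S_{jl_j}},\qquad a^2=c_*\min\Bigl(1,\frac{\log n}{n\delta}\Bigr).
\]
By the definition of $\delta$, the amplitude $a$ is at least a constant multiple of $r_{m,n}$.

Let $H_{-j}$ be the sum $H$ without its $j$th term. For every $z$, the second moment of $H_{-j}(z)$ is at most $a^2N/M\le80a^2N\delta\le80\cdot2^{d-1}$. Call the position $l$ good for $j$ if the average of $|H_{-j}|$ over $S_{jl}$ is at most $C_2$. Since $l_j$ is independent of $H_{-j}$, Markov's inequality allows us to choose $C_2$ so that $l_j$ fails to be good with probability at most $\zeta/(3C_1)$.

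Now generate the data from $g_H$, and on $\mathcal E$ let $\hat\jmath$ be the index with $\hat b\in\mathcal C_{\hat\jmath}$. Inequality \eqref{eq:cell} holds conditionally on $H$. Under the joint distribution of $H$ and the data, it thus gives
\begin{equation}
\label{eq:bad}
\Prob(\mathcal E,\ l_{\hat\jmath}\text{ is not good for }\hat\jmath)\le\sum_{j=1}^N\frac{\zeta}{3C_1}\cdot\frac{C_1}{N}=\frac\zeta3 .
\end{equation}

\emph{Step 3: separation.} Fix $j$, $s_j$ and $H_{-j}$, and write $g_l$ for the function $g_H$ with $l_j=l$. Let $l$ be good, $l'\ne l$ and $b\in\mathcal C_j$. On $S_l(b)$, the two versions of $H$ equal $H_{-j}+as_j$ and $H_{-j}$. As $a\le1$ and $\tanh'(u)\ge\eu^{-2|u|}$,
\[
s_j\{\tanh(H_{-j}+as_j)-\tanh H_{-j}\}\ge a\exp(-2|H_{-j}|-2).
\]
The average of $|H_{-j}|$ over $S_l(b)$ is at most $2C_2$, and the two versions of $\tanh H$ differ by at most $4a\delta$ in $L^1(\mathcal Z)$. By Step~1 and Jensen's inequality,
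\[
\|\mathcal R_bg_l-\mathcal R_bg_{l'}\|_*\ge c_1a\{\eu^{-4C_2-2}-4(1+3d)\delta\}\ge2c_2a,
\]
where $c_2=c_1\eu^{-4C_2-2}/4$ and $m_o$ is sufficiently large. Define
\[
E_l=\bigl\{\mathcal E,\ \hat b\in\mathcal C_j,\ \|\check R-\mathcal R_{\hat b}g_l\|_*<c_2a\bigr\}
\]
for good $l$, and $E_l=\emptyset$ otherwise. We have shown that $E_1,\dots,E_M$ are disjoint.

\emph{Step 4: the slab cannot be located.} Keep $j$, $s_j$ and $H_{-j}$ fixed, and let $g_0=g_{H_{-j}}$. For $l=0,\dots,M$ let $\mathbb P_l$ be the distribution of the data under $g_l$. Since $\mathrm{id}-\Pi$ is a contraction of $L^2(\mathcal Z)$, we have $\int(g_l-g_0)^2\le2a^2\delta$. Under $\mathbb P_0$, the likelihood ratio of a single observation is $1+X$, where $\Ex X=0$, $|X|\le2$ and $\Ex X^2\le11a^2\delta$. Hence $\Ex(1+X)^{d+1}\le1+Ca^2\delta$. There are at most $2n$ observations, so
\[
\int(d\mathbb P_l/d\mathbb P_0)^{d+1}\,d\mathbb P_0\le\exp(C_3na^2\delta)\le n^{C_3c_*},
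\]
where $C_3\ge1$ depends only on $d$. By Step~3 and \eqref{eq:cell}, $\sum_l\mathbb P_0(E_l)\le C_1/N$. The inequalities of H\"older and Jensen now give
\[
\frac1M\sum_{l=1}^M\mathbb P_l(E_l)
\le n^{C_3c_*/(d+1)}\,\frac1M\sum_{l=1}^M\mathbb P_0(E_l)^{d/(d+1)}
\le n^{C_3c_*/(d+1)}\Bigl(\frac{C_1}{NM}\Bigr)^{d/(d+1)} .
\]
We average over $s_j$ and $H_{-j}$ and sum over $j$. Since $N/M^d\le1/N_1$, this yields
\[
\Prob\bigl(\mathcal E,\ l_{\hat\jmath}\text{ is good for }\hat\jmath,\ \|\check R-\mathcal R_{\hat b}g_H\|_*<c_2a\bigr)
\le C\bigl(n^{C_3c_*}/N_1\bigr)^{1/(d+1)} .
\]
For $c_*=1/\{2C_3(d-1)\}$ the right side tends to zero as $n\to\infty$, so it is at most $\zeta/3$ if $m_o$ is large. Adding \eqref{eq:bad} shows that \eqref{eq:goal} holds on average over $H$, and hence for at least one $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}(ii)]
Let $u(t)=\one(|t|\le1)-\one(1<|t|\le2)$ and $a=c_3(n\tau)^{-1/2}$ with $0<c_3\le1/8$. Put
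\[
g_0(z)=G(z_1),\qquad g_1(z)=G(z_1)+a\,u(z_1/\tau).
\]
Since $n\tau\ge1$, both functions take values in $[1/4,3/4]$. Both satisfy \eqref{eq:class}, because $u$ is even with integral zero and $2\tau\le1/2$. The Kullback--Leibler divergence between the two distributions of the data is at most a universal multiple of $na^2\tau=c_3^2$. By Pinsker's inequality we can choose $c_3$, depending only on $\zeta$, so that their total variation distance is at most $\zeta/3$.

Let $|b|\le\tau$ and $|t|\le\tau/2$, and write $\Xi=b^\top Z^{(-1)}$. Its variance is at most $\tau^2/12$, so $\Prob(|\Xi|>\tau/2)\le1/3$. Therefore
\[
\mathcal R_bg_1(t)-\mathcal R_bg_0(t)=\frac{a\,\Ex\,u\{(t-\Xi)/\tau\}}{\Prob(|t-\Xi|\le1/2)}\ge\frac a3 .
\]
For $i=0,1$, let $E_i$ be the event that the band covers the calibration curve which $g_i$ assigns to the observed fit. Honesty gives $\Prob_{P_o}(E_0)\ge1-\alpha$ and $\Prob_{P_o}(E_1)\ge1-\alpha-\zeta/3$. So $\mathcal E\cap E_0\cap E_1$ has probability at least $1-2\alpha-\zeta$ under $P_o$. On this event, \eqref{eq:reparam} shows that $\wid(\check L,\check U)\ge a/3$, which is a constant multiple of $(m/d)^{1/4}n^{-1/2}$.
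\end{proof}

\end{document}
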